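# A One-Step Proof of Optimal Dispatch for the Agile Virtual Power Plant

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A Virtual Power Plant must divide each incoming imbalance among its local units before it knows the next one. Petersen, Bendtsen and Stoustrup showed that solving a quadratic program at each sample is optimal for every feasible imbalance sequence, provided that the units are lossless, always available, power and energy constrained integrators receiving nonnegative power. This paper gives a short, self-contained proof of their theorem under the same assumptions.

Let $R_t$ be the energy that the units can absorb in $t$ samples. After any dispatch of a volume $d$, the new value of $R_t$ is at most $\min(R_t,R_{t+1}-d)$. A single exchange between two units shows that the quadratic program attains this bound for all $t$ at once. The theorem then follows by induction. The proof requires no ordering of the units, no explicit solution of the program and no characterization of the feasible sequences.

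## I. INTRODUCTION

Flexible consumers can absorb unforeseen surpluses of renewable production, but each of them is limited in both power and energy. A unit that has been filled no longer contributes its power rating. The way in which one surplus is divided therefore determines how large a surplus can be accepted later.

Petersen, Bendtsen and Stoustrup [1] studied this problem for lossless units that are always available and receive nonnegative power. Their main theorem states that a quadratic program, which uses only the present state and imbalance, maximizes the accumulated reserve along every feasible imbalance sequence. Their proof splits each unit into two auxiliary units with integer Agility Factors. It then characterizes the sequences that the auxiliary system can accept, and compares these sets of sequences after different dispatches.

The corresponding discharge problem has been solved in continuous time by Evans, Tindemans and Angeli [2] and by Cruise and Zachary [3]. The optimal rule gives priority to the units with the longest remaining duration, and its sampled form is derived in [4]. The shortest earlier argument known to us is that of [3, Theorem 2]. It uses the fact that the rule preserves the order of the durations, and splits the units into two sets according to the outcome of the whole run.

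A unified treatment is given by Zachary et al. [5], who also trace the rule to earlier work on water management. Their proof follows the energy-power transform of [6] along the trajectory. It too relies on the preservation of order.

The quantities $R_t$ used below are not new. They are the integrated storage profile of [3], and for integer data with unit power ratings they are the sums in the Gale–Ryser theorem [7], [8]. Serving the largest remaining requirements first and arguing by induction is the classical constructive approach to that theorem. Nayyar et al. [9] apply majorization and this priority rule to flexible loads.

The contribution of this paper is a simpler proof of the theorem of [1], at full strength. It rests on an exact one-step recursion for $R_t$, read directly from the optimality of the quadratic program. We are not aware of an earlier proof along these lines. None of the results cited above is used in the argument.

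Section II states the problem and Section III proves the theorem. Section IV works through a small example, and Section V compares the proof with the earlier ones.

## II. PROBLEM FORMULATION

### A. The Imbalance Compensation Problem

There are $N$ local units. Unit $i$ has power limit $\overline P_i>0$, energy limit $\overline E_i$ and initial energy $E_{i,0}\in[0,\overline E_i]$. A unit with $\overline P_i=0$ accepts nothing and offers no reserve, so it can be left out. As in [1], the sampling time is one.

Write $d(k)$ for the imbalance at sample $k$, called $P_{Dispatch}(k)$ in [1]. For given $d(0),\dots,d(K)$, problem (1)–(8) of [1] is

$$\max_{P_i(\cdot)}\ \sum_{k=0}^{K}P_{Reserve}(k)\tag{1}$$

subject to, for all $i$ and $k=0,\dots,K$,

$$P_{Reserve}(k)=\sum_{i=1}^N\min\big(\overline P_i,\ \overline E_i-E_i(k)\big),\tag{2}$$

$$0\le d(k)\le P_{Reserve}(k),\qquad \sum_{i=1}^N P_i(k)=d(k),\tag{3}$$

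$$E_i(k+1)=E_i(k)+P_i(k),\qquad E_i(0)=E_{i,0},\tag{4}$$

$$0\le P_i(k)\le\overline P_i,\qquad 0\le E_i(k+1)\le\overline E_i.\tag{5}$$

The imbalance sequence is called *feasible* if (2)–(5) can be satisfied. A solution of this problem may depend on the entire sequence.

### B. Dispatches and the Quadratic Strategy

It is convenient to use the *headroom* $x_i(k)=\overline E_i-E_i(k)\ge0$ as the state. The ratio $x_i(k)/\overline P_i$ is the Agility Factor of [1].

**Definition 1 (Dispatch):** A *dispatch* of $d$ at state $x$ is a vector $P$ with

$$0\le P_i\le\min(\overline P_i,x_i)\quad\text{for all } i,\qquad\sum_{i=1}^N P_i=d.$$

It leads to the state $x-P$.

A dispatch exists exactly when $0\le d\le\sum_i\min(\overline P_i,x_i)$. Since energy levels never decrease, the lower energy bound in (5) holds automatically. Thus a solution of (2)–(5) is the same thing as a succession of dispatches of $d(0),\dots,d(K)$.

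**Definition 2 (Quadratic Strategy):** At state $x$ with imbalance $d$, the *quadratic strategy* selects the dispatch that minimizes

$$f(P)=\sum_{i=1}^N\frac{(x_i-P_i)^2}{2\overline P_i}.\tag{6}$$

This is program (9)–(16) of [1] with the sign of the objective reversed. The set of dispatches is compact and convex, and $f$ is strictly convex. So there is a unique minimizer whenever a dispatch exists.

## III. OPTIMAL DISPATCH STRATEGY

The proof of the main theorem consists of one lemma about a single sample, followed by an induction.

**Definition 3 ($t$-Sample Reserve):** For $t=0,1,2,\dots$, let

$$R_t(x)=\sum_{i=1}^N\min(x_i,\ t\overline P_i).$$

This is the most energy that the units can absorb in $t$ samples. In particular, $P_{Reserve}(k)=R_1(x(k))$.

**Lemma 1:** Let $P$ be a dispatch of $d$ at $x$, and let $y=x-P$. Then for every $t$,

$$R_t(y)\le\min\big(R_t(x),\ R_{t+1}(x)-d\big).\tag{7}$$

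If $P$ minimizes (6), then equality holds for every $t$.

*Proof:* Since $0\le P_i\le\overline P_i$, each unit satisfies

$$\min(y_i,t\overline P_i)\le\min(y_i+P_i,\ t\overline P_i)=\min(x_i,t\overline P_i),\tag{8}$$

$$\min(y_i,t\overline P_i)\le\min(y_i,\ t\overline P_i+\overline P_i-P_i)=\min\big(x_i,(t+1)\overline P_i\big)-P_i.\tag{9}$$

Summing over the units gives (7).

Suppose that (7) is strict. Then (8) is strict for some unit $j$ and (9) is strict for some unit $i$. This means that

$$P_j>0,\qquad P_i<\overline P_i,\qquad \frac{y_j}{\overline P_j}<t<\frac{y_i}{\overline P_i}.\tag{10}$$

In particular $i\ne j$ and $y_i>0$, so moving a small amount $\varepsilon>0$ from $P_j$ to $P_i$ gives another dispatch of $d$. The derivative of $f$ with respect to $\varepsilon$ at $0$ is $y_j/\overline P_j-y_i/\overline P_i<0$. Hence $P$ does not minimize (6). ∎

**Theorem 1 ([1, Theorem 1]):** For every feasible sequence $d(0),\dots,d(K)$, the quadratic strategy is defined at every sample and yields an optimal solution of (1)–(5).

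More precisely, let $x(k)$ be its states, and let $z(k)$ be the states of any solution of (2)–(5). Then

$$R_t(x(k))\ge R_t(z(k))\quad\text{for all }t\tag{11}$$

at each sample $k=0,\dots,K+1$.

*Proof:* At $k=0$ the two states coincide. Assume (11) at some $k\le K$. Then $0\le d(k)\le R_1(z(k))\le R_1(x(k))$, so the quadratic strategy is defined at sample $k$. For every $t$, Lemma 1 and the induction hypothesis give

$$\begin{aligned}
R_t(x(k+1))&=\min\big(R_t(x(k)),\ R_{t+1}(x(k))-d(k)\big)\\
&\ge\min\big(R_t(z(k)),\ R_{t+1}(z(k))-d(k)\big)\\
&\ge R_t(z(k+1)).
\end{aligned}$$

This proves (11). Taking $t=1$ shows that the strategy maximizes every term of (1), and hence the sum. ∎

The proof is now complete. The feasibility results on which the proof in [1] is built can be recovered afterwards, by unrolling the recursion. The criterion in part (b) below is a known condition of Gale–Ryser type; compare [1, Lemma 3], [3, Theorem 1] and [9, Theorem 1].

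**Corollary 1:** For a set $A$ of samples, write $d(A)=\sum_{n\in A}d(n)$.

(a) If the quadratic strategy has dispatched $d(0),\dots,d(k-1)$, then for every $t$,

$$R_t(x(k))=\min_{A\subseteq\{0,\dots,k-1\}}\big(R_{t+|A|}(x(0))-d(A)\big).\tag{12}$$

(b) A nonnegative sequence $d(0),\dots,d(K)$ is feasible if and only if $d(A)\le R_{|A|}(x(0))$ for all $A\subseteq\{0,\dots,K\}$.

*Proof:* Formula (12) is trivial for $k=0$. In the step from $k$ to $k+1$, the two terms of the equality in Lemma 1 account for the sets with $k\notin A$ and with $k\in A$. This proves (a).

The condition in (b) is necessary, because unit $i$ absorbs at most $\min(x_i(0),|A|\overline P_i)$ during the samples in $A$. Conversely, assume the condition, and suppose that the strategy has reached sample $k\le K$. Applying the condition to the sets $A\cup\{k\}$ in (12) gives $R_1(x(k))\ge d(k)$. So the strategy can continue, and by induction it dispatches the whole sequence. ∎

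**Remark 1 (Future Flexibility):** By Corollary 1(b), increasing the numbers $R_t$ can only enlarge the set of feasible sequences. By Lemma 1, the quadratic strategy maximizes all of them. It therefore leaves feasible every future sequence that any other dispatch of the same volume leaves feasible. This is Lemma 4 of [1].

## IV. NUMERICAL EXAMPLE

The objective (1) involves only $R_1$. The following example shows why the induction carries the other $R_t$ as well.

Take three units with $\overline P=(1,2,3)$ and $x(0)=(4,4,3)$, and let $d(0)=2$ and $d(1)=4$. The quadratic strategy dispatches $(1,1,0)$ and then $(1,1.8,1.2)$. Table I lists the resulting reserves. Each row can be computed either from the state or from the preceding row by Lemma 1.

| $k$ | $x(k)$ | $R_1$ | $R_2$ | $R_3$ | $R_t,\ t\ge4$ |
|---|---|---|---|---|---|
| 0 | $(4,4,3)$ | 6 | 9 | 10 | 11 |
| 1 | $(3,3,3)$ | 6 | 8 | 9 | 9 |
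| 2 | $(2,1.2,1.8)$ | 4 | 5 | 5 | 5 |

TABLE I: Reserves under the quadratic strategy.

Now suppose that the first dispatch is $(0,2,0)$ instead. The new state $(4,2,3)$ also has $R_1=6$, so no immediate reserve is lost. However, it has $R_2=7$ rather than $8$. By (7), its reserve after the second imbalance is at most $7-4=3$, whereas the quadratic strategy retains $4$.

## V. DISCUSSION

The theorem of [1] has been reduced to two inequalities for each unit, one exchange and the monotonicity of a minimum. The auxiliary integer system of [1] is not needed, and the description of the feasible sequences becomes a consequence rather than a prerequisite.

The argument of [3] is short in its own continuous-time setting. To obtain Theorem 1 from it, one must also pass to the sampled rule of [4], identify that rule with the minimizer of (6), and convert minimal unserved energy into maximal reserve. The two-set argument could instead be carried out directly in discrete time. It would then still need an optimality condition for (6), the preservation of order along the trajectory, and a comparison over a set of units chosen from the final state. The present proof needs only the first of these, and it never looks beyond one sample.

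The proof in [5] is the closest in spirit, since it also tracks an aggregate function of the state. That function is indexed by power. The differential inequality used for it is tight at certain breakpoints, and these must be followed through time. When the function is indexed by duration instead, the bound (7) is attained at every index, so there are no breakpoints to follow. The results of [2]–[5] also cover continuous-time demand, which is not treated here.

The assumptions of the model cannot simply be dropped. If units may pass energy to one another, a strategy that makes no such transfers can be outperformed [5, Example 3.1]. If units have individual availability windows, there may be no causal strategy that serves every feasible sequence [10].
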